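# A Short Proof of Variable Selection for Factor-Augmented Smoothed Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Wang and Tian stated that their factor-augmented LASSO for smoothed quantile regression selects no inactive variable and obeys error bounds in three norms. Their proof imports a general selection theorem and checks its hypotheses by perturbing an inverse Hessian. We give a short, self-contained proof that needs neither step. We minimize over an $\ell_1$ ball and substitute three comparison points into one optimality inequality. The result holds on the whole original range of the tuning parameter, with smaller constants. The printed statement needs one misprint corrected and two tacit conventions made explicit, and examples show that it is false if any of these is omitted.

**Keywords:** quantile regression; latent factor model; LASSO; irrepresentable condition

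**MSC:** 62J07; 62H25

## 1. Introduction

The LASSO [1] selects variables reliably under an irrepresentable condition [2], which strongly correlated covariates tend to violate. Fan et al. [3] therefore regress on estimated latent factors and idiosyncratic components instead of the covariates. Zhang et al. [4] carried this method over to quantile regression, using the smoothed loss studied by He et al. [5]. Their Theorem 1 gives support inclusion and $\ell_\infty$, $\ell_2$ and $\ell_1$ error bounds.

The proof in [4] has two layers. A general theorem on regularized M-estimators is quoted from [3]. A four-part perturbation theorem then verifies smoothness, two inverse Hessian bounds and irrepresentability for the estimated design.

General theorems of this kind are usually proved by the primal-dual witness method [6], as in Lee et al. [7] and Li et al. [8]. One solves the problem restricted to the true support, bounds its error, constructs a strictly feasible dual vector, and passes from this solution to all solutions. Huang and Zhang [9] assume irrepresentability throughout a neighborhood of the target.

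The argument closest to ours is that of van de Geer and Bühlmann ([10], Lemmas 6.1 and 6.2). For least squares, they exclude false positives by projecting the inactive variables onto the active ones. Van de Geer and Müller ([11], Section 7) state the noisy version and extend the conclusion to quasi-likelihood, for which they also prove a separate $\ell_1$ oracle inequality under a compatibility condition.

We borrow the projection from [10]. Viewing irrepresentability as an $\ell_1$ bound on projection coefficients goes back to Tropp's exact recovery condition; see [12]. Localization by convexity is standard [11], and our change of variables and entrywise design estimate follow [3,4].

Our contribution rests on two observations.

- The projection maps each $\ell_1$ ball around the target into itself. We can therefore identify the support inside such a ball *before* proving any error bound. No witness and no preliminary oracle inequality are needed.
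- On that ball, the noise, the factor estimation error and the nonlinearity of the loss form a single gradient remainder. The Hessian of the estimated design is never inverted.

Section 2 describes the model and Section 3 the estimator. Section 4 states the theorem and compares it with the printed version. Section 5 shows that the corrections are necessary, and Section 6 concludes. The whole proof is in Appendix A and uses none of the cited results.

## 2. Smoothed Quantile Loss and Factor Model

### 2.1. Notations

We write $[m]=\{1,\dots,m\}$ and use index sets as subscripts for subvectors and submatrices. For a matrix $A$, $\|A\|_{\max}$ is the largest absolute entry and $\|A\|_q$ is the induced $\ell_q$ norm. In particular, $\|A^{\mathrm T}\|_1=\|A\|_\infty$.

### 2.2. Smoothed Quantile Loss

The data are $y\in\mathbb R^n$ and $X_1=(x_1,\dots,x_n)^{\mathrm T}\in\mathbb R^{n\times p}$. Put $X=(\mathbf 1_n,X_1)$, and let $\beta^*\in\mathbb R^{p+1}$ be the true coefficient vector at level $\tau\in(0,1)$.

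Let $K$ be a symmetric probability density with finite first moment. For a bandwidth $h>0$, put $K_h(z)=K(z/h)/h$, and let $\mathcal K_h$ be the distribution function of $K_h$. The loss of a fitted vector $a\in\mathbb R^n$ is
$$
R(y,a)=\frac1n\sum_{i=1}^n\mathcal L_h(y_i-a_i),\qquad
\mathcal L_h(z)=\int t\,(\tau-I_{\{t\le0\}})K_h(t-z)\,dt .
$$
It is convex in $a$, with partial derivatives $n^{-1}[\mathcal K_h(a_i-y_i)-\tau]$.

### 2.3. Factor Model

The covariates satisfy $X_1=F\Lambda^{\mathrm T}+\varepsilon$, with factors $F\in\mathbb R^{n\times k}$ and loadings $\Lambda\in\mathbb R^{p\times k}$. Set
$$
V=(\mathbf 1_n,\varepsilon,F),\qquad \Lambda_0=(\mathbf 0_k,\Lambda^{\mathrm T})^{\mathrm T},\qquad
\theta^*=\begin{pmatrix}\beta^*\\ \Lambda_0^{\mathrm T}\beta^*\end{pmatrix},
$$
so that $V\theta^*=X\beta^*$. Let $v_i^{\mathrm T}$ be the rows of $V$, and put $z_i=(1,x_i^{\mathrm T})\beta^*-y_i$. The Hessian of $\theta\mapsto R(y,V\theta)$ at $\theta^*$ is the positive semidefinite matrix
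$$
H=\frac1n\sum_{i=1}^nK_h(z_i)v_iv_i^{\mathrm T}.
$$

## 3. Factor-Augmented Estimator

Let $\hat F/\sqrt n$ consist of $k$ leading orthonormal eigenvectors of $X_1X_1^{\mathrm T}$. Put $\hat\Lambda=X_1^{\mathrm T}\hat F/n$, $\hat\varepsilon=X_1-\hat F\hat\Lambda^{\mathrm T}$ and $\hat V=(\mathbf 1_n,\hat\varepsilon,\hat F)$. The estimator of [4] is $\hat\beta=\hat\theta_{[p+1]}$, where
$$
\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^{p+1+k}}\ R(y,\hat V\theta)+\lambda\|\theta_{[p+1]}\|_1. \tag{1}
$$

We center this problem at the truth. Define $\tilde\theta$ like $\theta^*$, with $\hat\Lambda$ in place of $\Lambda$, so that $\hat V\tilde\theta=X\beta^*$. For a nonsingular $k\times k$ matrix $M_0$, let $M=\operatorname{diag}(I_{p+1},M_0)$ and $\bar V=\hat VM$, with rows $\bar v_i^{\mathrm T}$. The substitution $\theta=\tilde\theta+Mu$ turns (1) into the minimization of the convex function $g+P$, where
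$$
g(u)=R(y,X\beta^*+\bar Vu),\qquad P(u)=\lambda\|\beta^*+u_{[p+1]}\|_1. \tag{2}
$$
At corresponding minimizers, $\hat\beta-\beta^*=u_{[p+1]}$.

## 4. Theoretical Analysis

Let $L$ consist of $\operatorname{supp}(\beta^*)$ and the $k$ factor coordinates. Put $s=|L|$ and $L_2=[p+1+k]\setminus L$. We number the assumptions as in [4], whose Assumption 1 is not a hypothesis of the theorem.

**Assumption 2.** *$K\in C^2(\mathbb R)$, $0\le K_h\le W_2$ and $|K_h'|\le W_3$.*

**Assumption 3.** *For some $\rho_2>\rho_\infty>0$ and $\gamma\in(0,1/2)$,*
$$
\|H_{LL}^{-1}\|_q\le\frac1{4\rho_q}\quad(q=2,\infty),\qquad \|H_{L_2L}H_{LL}^{-1}\|_\infty\le1-2\gamma .
$$

**Assumption 4.** *For some $W_0>0$ and some nonsingular $M_0$, we have $\|V\|_{\max}\le W_0/2$, $\|\bar V-V\|_{\max}\le W_0/2$ and*
$$
\sigma:=\max_j\Big(\frac1n\sum_{i=1}^n|\bar v_{ij}-v_{ij}|^2\Big)^{1/2}\le\frac{4\rho_\infty\gamma}{3W_0W_2s^2}.
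$$

As in [4], put $W=W_0^3W_3s^{3/2}$ and
$$
\omega=\max_j\Big|\frac1n\sum_{i=1}^n\bar v_{ij}[\mathcal K_h(z_i)-\tau]\Big|=\|\nabla g(0)\|_\infty .
$$

**Lemma 1.** *Under Assumptions 2 and 4, every $u\in\mathbb R^{p+1+k}$ satisfies*
$$
\|\nabla g(u)-Hu\|_\infty\le\omega+\tfrac32W_0W_2\sigma\|u\|_1+\tfrac12W_0^3W_3\|u\|_1^2 .
$$

**Theorem 1.** *Let Assumptions 2–4 hold, and let*
$$
\frac{7\omega}\gamma<\lambda<\frac{\rho_2\rho_\infty\gamma}{12W\sqrt s}. \tag{3}
$$
*Then (1) has a solution. Every solution satisfies $\operatorname{supp}(\hat\beta)\subseteq\operatorname{supp}(\beta^*)$ and*
$$
\|\hat\beta-\beta^*\|_\infty\le\frac{3\lambda}{8\rho_\infty},\qquad
\|\hat\beta-\beta^*\|_2\le\frac{3\lambda\sqrt s}{8\rho_2},\qquad
\|\hat\beta-\beta^*\|_1\le\frac{3\lambda s}{8\rho_2}.
$$

The first two bounds improve the values $6\lambda/(5\rho_\infty)$ and $4\lambda\sqrt s/\rho_2$ in [4]. Our statement departs from the printed one in three further places, and in each the literal version is false (Section 5).

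(i) *The $\ell_1$ bound.* It is printed as $6\lambda\sqrt s/(5\rho_\infty)$. The square root is a misprint: Lemma A1 of [4] has the root of the sparsity where its source ([3], Theorem 4.1 of the arXiv version) has the sparsity itself. Theorem 1 improves the intended bound $6\lambda s/(5\rho_\infty)$. It also gives the printed bound whenever $\sqrt s\le16\rho_2/(5\rho_\infty)$, in particular for $s\le10$.

(ii) *The kernel bounds.* In [4], $W_2$ and $W_3$ are introduced for $K$ but applied to $K_h$ throughout the proof. We state them as they are used. Bounds for $K$ and $K'$ convert after division by $h$ and $h^2$, respectively.

(iii) *The set $L$.* In [4], $L=\operatorname{supp}(\theta^*)$, which is our set when $\Lambda_0^{\mathrm T}\beta^*$ has no zero entry. The proof there tacitly places all factor coordinates in $L$, since it uses the same set for $M^{-1}\tilde\theta$.

The norm of $V$ in Assumption 4 is left unspecified in [4]. We use the max norm, as the proof there does.

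## 5. Counterexamples to the Literal Statement

This section is not needed for the proof. In all three examples, $k=1$, $\tau=1/2$, $K$ is the standard normal density and $y=X\beta^*$. Hence $\omega=0$ and $H=\kappa V^{\mathrm T}V/n$, with $\kappa=1/(h\sqrt{2\pi})$. The objective in (1) is coercive, so solutions exist.

Each design has $F^{\mathrm T}\varepsilon=0$, $\varepsilon\Lambda=0$ and $\|F\|_2\|\Lambda\|_2>\|\varepsilon\|_2$. Thus $F$ spans the leading eigenspace of $X_1X_1^{\mathrm T}=\|\Lambda\|_2^2FF^{\mathrm T}+\varepsilon\varepsilon^{\mathrm T}$. It follows that $\hat\varepsilon=\varepsilon$, and a suitable $M_0$ gives $\bar V=V$ and $\sigma=0$.

With $L=\operatorname{supp}(\theta^*)$, each $H_{LL}$ is diagonal and $\|H_{L_2L}H_{LL}^{-1}\|_\infty=1/2$. The printed assumptions therefore hold with $\gamma=1/4$, $W_0=4$, $W_2=W_3=1$, and $4\rho_2=5\rho_\infty$ equal to the smallest diagonal entry of $H_{LL}$.

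**Example 1** (the $\ell_1$ bound). Let $h=1$ and $m\ge65$. Take $\mathbf 1_n$, $F$ and the columns of $G\in\mathbb R^{n\times m}$ to be distinct columns of a Hadamard matrix. Set
$$
p=3m,\qquad\Lambda=\mathbf 1_p,\qquad\varepsilon=(G,-G/2,-G/2),\qquad\beta^*=(0,\mathbf 1_m^{\mathrm T},\mathbf 0_{2m}^{\mathrm T})^{\mathrm T}. \tag{4}
$$
Then $s=m+1$, $H_{LL}=\kappa I$, and Theorem 1 applies. For small $\lambda$, the $m$ active slopes of $\hat\beta$ are positive, so the minimizer $u$ of (2) has $\nabla_jg(u)=-\lambda$ in those coordinates. By Appendix A.2, $u$ is supported on $L$ and satisfies (A1), which gives $|\kappa u_j+\lambda|\le\lambda/4$. Hence
$$
\|\hat\beta-\beta^*\|_1\ge\frac{3m\lambda}{4\kappa}>\frac{6\lambda\sqrt{m+1}}\kappa=\frac{6\lambda\sqrt s}{5\rho_\infty}.
$$

**Example 2** (the kernel bounds). Use (4) with $m=1$, $F=(2,0,0,0)^{\mathrm T}$ and $G=(0,1,1,-2)^{\mathrm T}/8$. Since $\rho_2\rho_\infty$ is proportional to $h^{-2}$, the value $\lambda=1/10$ satisfies (3) for small $h$. The derivative of the loss in each slope is at most $\|G\|_1/8=1/16<\lambda$ in absolute value, so all estimated slopes vanish. The three errors are then at least $1$, while the claimed bounds are $O(h)$.

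If the estimated intercept also vanished, the factor would fit the first observation exactly. The derivative of the loss in the intercept would then be $\frac14\sum_i[\mathcal K_h(-G_i)-\frac12]$, which tends to $-1/8<-\lambda$ as $h\to0$. So support inclusion fails too.

**Example 3** (the set $L$). Let $h=1$, $b=(0,0,0,2)^{\mathrm T}$ and
$$
F=\tfrac23(1,1,1,0)^{\mathrm T},\qquad\Lambda=(3,0)^{\mathrm T},\qquad\varepsilon=(\mathbf 0_4,b),\qquad\beta^*=(1,0,0)^{\mathrm T}.
$$
Here $\operatorname{supp}(\theta^*)$ contains only the intercept. Since $\mathbf 1_4=\frac32F+\frac12b$, moving a nonzero intercept onto $F$ and $b$ preserves the fit and lowers the penalty. The estimated intercept is therefore $0$. The three errors are at least $1$, while the claimed bounds are $O(\lambda)$ as $\lambda\to0$. Once $\lambda<\frac12|\mathcal K_1(-1)-\frac12|$, optimality also forces a nonzero coefficient on $b$, so support inclusion fails.

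## 6. Conclusions

The selection theorem of [4], correctly stated, follows from one Taylor expansion and one optimality inequality on an $\ell_1$ ball. Apart from convexity and differentiability, the loss and the factor estimates enter only through the remainder bound (A1) below. The same proof therefore covers any other loss or factor estimator for which that bound holds.

## Appendix A

### Appendix A.1. Proof of Lemma 1

Since $\|\bar V\|_{\max}\le W_0$, Taylor's formula gives
$$
\mathcal K_h(z_i+\bar v_i^{\mathrm T}u)=\mathcal K_h(z_i)+K_h(z_i)\bar v_i^{\mathrm T}u+\xi_i,\qquad|\xi_i|\le\tfrac12W_3W_0^2\|u\|_1^2 .
$$
Therefore
$$
\nabla g(u)-Hu=\nabla g(0)+\frac1n\sum_{i=1}^nK_h(z_i)(\bar v_i\bar v_i^{\mathrm T}-v_iv_i^{\mathrm T})u+\frac1n\sum_{i=1}^n\xi_i\bar v_i .
$$
The first term has sup norm $\omega$, and the last has sup norm at most $\frac12W_0^3W_3\|u\|_1^2$. For the middle term,
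$$
|\bar v_{ij}\bar v_{il}-v_{ij}v_{il}|\le W_0|\bar v_{il}-v_{il}|+\tfrac12W_0|\bar v_{ij}-v_{ij}|.
$$
By Cauchy–Schwarz, the average of the right side over $i$ is at most $\frac32W_0\sigma$. So the middle term has sup norm at most $\frac32W_0W_2\sigma\|u\|_1$. □

### Appendix A.2. Proof of Theorem 1

Let $r=3\lambda s/(8\rho_2)$ and $B=\{u:\|u\|_1\le r\}$. Insert (3) and the bound on $\sigma$ into Lemma 1. Since $\rho_\infty<\rho_2$,
$$
\|\nabla g(u)-Hu\|_\infty\le\Big(\frac17+\frac3{4s}+\frac3{512}\Big)\gamma\lambda\le\gamma\lambda\qquad(u\in B). \tag{A1}
$$

Let $u$ be any minimizer of $g+P$ on the compact set $B$. Take $w\in B$ with $w_{L_2}=0$, and put $\delta=u-w$. Moving from $u$ toward $w$ cannot decrease $g+P$, and $P$ is convex, so
$$
\delta^{\mathrm T}\nabla g(u)\le P(w)-P(u)\le\lambda\|\delta_L\|_1-\lambda\|u_{L_2}\|_1 .
$$
The second inequality holds because every coordinate in $L_2$ is penalized and has $\beta_j^*=0$. As $\delta_{L_2}=u_{L_2}$, (A1) yields
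$$
\delta^{\mathrm T}Hu\le(1+\gamma)\lambda\|\delta_L\|_1-(1-\gamma)\lambda\|u_{L_2}\|_1. \tag{A2}
$$
We now choose $w$ in three ways.

(i) *Support.* Take $w_L=u_L+H_{LL}^{-1}H_{LL_2}u_{L_2}$. Assumption 3, transposed, gives $\|\delta_L\|_1\le(1-2\gamma)\|u_{L_2}\|_1$. Hence $\|w\|_1\le\|u\|_1$, so $w\in B$. Also $(H\delta)_L=0$, so $\delta^{\mathrm T}Hw=0$. By (A2),
$$
0\le\delta^{\mathrm T}H\delta=\delta^{\mathrm T}Hu\le\big[(1+\gamma)(1-2\gamma)-(1-\gamma)\big]\lambda\|u_{L_2}\|_1=-2\gamma^2\lambda\|u_{L_2}\|_1 .
$$
Thus $u_{L_2}=0$.

(ii) *The $\ell_2$ and $\ell_1$ bounds.* Take $w=0$. By (i), Assumption 3 and (A2),
$$
4\rho_2\|u\|_2^2\le u^{\mathrm T}Hu\le(1+\gamma)\lambda\sqrt s\,\|u\|_2 .
$$
Since $1+\gamma<3/2$, we get $\|u\|_2<3\lambda\sqrt s/(8\rho_2)$ and $\|u\|_1\le\sqrt s\,\|u\|_2<r$.

(iii) *The $\ell_\infty$ bound.* By (ii), $u$ is interior to $B$. We may therefore take $w=u\pm te_j$, where $j\in L$, $e_j$ is the $j$th unit vector and $t>0$ is small. Then (A2) gives $\|H_{LL}u_L\|_\infty\le(1+\gamma)\lambda$, and Assumption 3 gives $\|u\|_\infty\le3\lambda/(8\rho_\infty)$.

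Finally, $u$ is a local minimizer of the convex function $g+P$, hence a global one. If another global minimizer lay outside $B$, the segment joining it to $u$ would contain a minimizer on the boundary of $B$, contradicting (ii). So (i)–(iii) hold for every global minimizer, and the theorem follows from $\hat\beta-\beta^*=u_{[p+1]}$. □
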